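# Local polynomial estimation when density may not exist: normality at almost all sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proofs of asymptotic normality for local polynomial regression use a design density to exclude observations of high leverage. This paper shows that under random sampling the leverage condition holds for every distribution of the regressors, outside a thin set of sample sizes. The evaluation point is drawn from the design distribution. The errors have conditional variance at least one and tails dominated by a variable $U$ with finite variance. For a least squares fitted value with $D$ regressors, one of them constant, the Kolmogorov distances $\Delta_n$ from the normal law satisfy $\sum_n n^{-1}E\Delta_n\le C(1+\log D)\,EU^2\log(2+U)$. Neither logarithm can be dropped. A local form of this bound applies to the usual local polynomial $t$-statistic. For every design and almost every $a$, with bandwidth $bn^{-a}$, the statistic is asymptotically normal along sample sizes of logarithmic density one, on average over the points where the expected local sample size grows and the bandwidth undersmooths. For univariate local linear regression with a kernel bounded away from zero on $[-1,1]$, no exponent $a\in(0,1)$ is exceptional. Examples show that in general both the exceptional sample sizes and the exceptional exponents are needed.

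## 1 Introduction

Regressors often have no density. They bunch at institutional thresholds, satisfy exact relations, or concentrate on fractal sets. Lu (1999) and Zinde-Walsh (2008) studied the Nadaraya–Watson estimator in such settings, and Schafgans and Zinde-Walsh (2026) proved its pointwise normality for a wide class of singular distributions. Applied work, however, relies mainly on local linear and local polynomial estimators. Zinde-Walsh (2008; footnote 4 of the 2006 version) observed that their properties were unknown for distributions with singularities. Schafgans and Zinde-Walsh (2026, Remark 5) state that a theory for the local linear estimator requires stronger assumptions.

The difficulty is that the local moment matrix can be arbitrarily close to singular. A single observation can then determine one direction of the fit, however many observations the window contains.

**Example 1. Bunching on a curve.** *Half of a population lies on the unit circle in $R^2$, uniformly. The other half has a density on $\{1/2\le|y|\le3/2\}$ proportional to the distance from the circle. Let the conditional mean be zero and the errors standard normal. Use the local linear estimator with the uniform kernel and $h=bn^{-1/3}$. A window centered on the circle contains of the order of $n^{2/3}$ observations. Yet at every point of the circle, and for every $b>0$, the rejection probability of the usual two-sided $t$-test stays above its nominal level by a positive amount for all large $n$.*

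This paper shows that such failures are exceptional, whatever the design. A design can produce observations of high leverage, but it cannot keep doing so as the sample grows with the window fixed. Each time a few observations carry a substantial share of the variance, a certain normalized precision increases, and that precision has a bounded range. The result is a bound on a harmonic series of approximation errors that does not depend on the design.

The closest earlier results are of three kinds.

Eicker (1963) and Huber (1973) characterized normality of least squares by conditions on leverage. Later work derives these conditions from regularity of the design, as in Belloni et al. (2015) for series estimators and Calonico, Cattaneo and Farrell (2022) for local polynomials. The theory of Fan (1992) has been extended to regularly varying densities (Gaïffas, 2005) and to manifolds (Bickel and Li, 2007; Cheng and Wu, 2013). All of these restrict the design.

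Distribution-free arguments give risk bounds but no limit distribution. Two of them are used in Lemma 1 below: covering by cubes (Stone, 1977; Györfi et al., 2002) and averaging leverage by exchangeability (Forster and Warmuth, 2002; Mourtada, 2022). The precision in (1) is an empirical Christoffel function. Bertin and Klutchnikoff (2026) use Christoffel functions for density estimation on irregular domains.

Finally, Heyde (1967) showed that for a sample mean the series $\sum n^{-1}\Delta_n$ converges exactly when $Eu^2\log(2+|u|)<\infty$. Theorem 1 extends his sufficiency statement to least squares, uniformly over all designs. The new step is a comparison of the sample with a randomly thinned subsample (Lemmas 2 and 3).

Section 2 gives the series bounds. Section 3 applies them to the $t$-statistic, and Section 4 discusses the exceptional sets. Section 5 concludes. Appendix A contains the proofs, and Appendix B states the results quoted from other sources.

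## 2 Least squares weights under an arbitrary distribution

### 2.1 The estimator and its weights

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d., with
$$Y_i=m(X_i)+u_i,\qquad E(u_i|X_i)=0,\qquad E(u_i^2|X_i)=\sigma^2(X_i).$$
The law $\mu$ of $X_i$ is arbitrary, and $X_0$ denotes an independent draw from it.

**Assumption A (kernel).** *$K$ is a Borel function on $R^k$ with $0\le K\le1$ that vanishes outside $[-1,1]^k$. For some $\kappa,\rho\in(0,1]$, $K\ge\kappa$ on $[-\rho,\rho]^k$.*

**Assumption B (errors).**

*(a) $\sigma^2(X_i)\ge1$, and $P(|u_i|>t\,|X_i)\le P(U>t)$ for all $t$, where $U\ge0$ and $EU^2<\infty$.*

*(b) $M_U=EU^2\log(2+U)<\infty$.*

The lower bound 1 is a choice of units. A bounded conditional moment of any order above two provides a suitable $U$.

Let $V$ be a $D$-dimensional space of measurable functions that contains the constants. Given weights $K_i\in[0,1]$, minimize $\sum_{i\le n}K_i(Y_i-P(X_i))^2$ over $P\in V$, and let $\hat m(x)$ be the value of a minimizer at $x$. Two cases are considered.

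* In the *global case* $K_i=1$, and the $X_i$ take values in any measurable space.
* In the *local case* $X_i\in R^k$, $V$ consists of the polynomials of degree at most $p$, and $K_i=K((X_i-x)/h)$.

Define
$$\lambda=\lambda_n(x)=\min\Big\{\sum_{i\le n}K_iP(X_i)^2:\ P\in V,\ P(x)=1\Big\},\tag{1}$$
and let $P_*$ attain the minimum. The estimator is uniquely defined exactly when $\lambda>0$. The first order condition for (1) is $\sum K_iP_*(X_i)P(X_i)=\lambda P(x)$ for all $P\in V$. With the normal equations it gives $\hat m(x)=\sum w_iY_i$, where
$$w_i=K_iP_*(X_i)/\lambda,\qquad \sum w_iP(X_i)=P(x)\quad(P\in V).$$
Put $s_i=K_iP_*(X_i)^2/\lambda$, and let $N$ be the number of $i\le n$ with $K_i>0$. Then $\lambda\le N$ and
$$\sum s_i=1,\qquad w_i^2=K_is_i/\lambda,\qquad 1/N\le\sum w_i^2\le1/\lambda.\tag{2}$$

Let $\Delta_n(x)$ be the Kolmogorov distance between $N(0,1)$ and the conditional law, given the regressors, of
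$$\sum w_iu_i\Big/\Big(\sum w_i^2\sigma^2(X_i)\Big)^{1/2}.$$
Set $\Delta_n(x)=1$ if $\lambda=0$.

### 2.2 The global case

**Theorem 1** *There are absolute constants $C,c>0$ with the following properties.*

*(a) Under Assumption B, for every $\mu$ and $V$,*
$$\sum_{n\ge1}\frac1nE\Delta_n(X_0)\le C(1+\log D)M_U.$$

*(b) Let the errors be independent symmetric signs. For every $D\ge2$ and every $n_*$ there are $\mu$ and $V$, with $\dim V\le D$, such that $\sum_{n\ge n_*}n^{-1}E\Delta_n(X_0)\ge c\log D$.*

The proofs of all theorems are in Appendix A.

No moment of the regressors is required to exist. When $D=1$ the estimator is the sample mean, so Heyde's theorem shows that the logarithm in $M_U$ is necessary.

Call $\sum_{n\in F}1/n$ the *harmonic size* of a set $F$ of sample sizes. By (a), the set where $E\Delta_n(X_0)>\varepsilon$ has harmonic size at most $C(1+\log D)M_U/\varepsilon$. A set has *logarithmic density one* if its complement in $\{1,\dots,M\}$ has harmonic size $o(\log M)$.

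### 2.3 The local case

Write $q(x,h)=\mu(x+[-h,h]^k)$ and $\Gamma=D(2/\rho+2)^k/\kappa$. The influence of single observations is measured by
$$\pi_n(x,h)=\min\Big\{1,\ \frac{\max_is_i}{\lambda\sum_jw_j^2}\Big\},$$
with $\pi_n=1$ if $\lambda=0$. It can be computed from the regressors. By (2) it bounds every share $w_i^2/\sum w_j^2$, and for the uniform kernel it equals the largest share. Its average over the points whose window has at least one expected observation is
$$\bar\pi_n(h)=\int_{\{x:\,nq(x,h)\ge1\}}E\pi_n(x,h)\,d\mu(x).$$

**Theorem 2** *Let Assumption A hold. There is a constant $C$, depending only on $\Gamma$, such that the following hold for every $\mu$ and every $h>0$.*

*(a) For every $n$, $\displaystyle\int E\,\frac{1+N}{1+\lambda}\,d\mu(x)\le\Gamma$.*

*(b) $\displaystyle\sum_{n\ge1}\frac1n\bar\pi_n(h)^3\le C$.*

*(c) If also $K\ge\kappa$ wherever $K>0$, and Assumption B holds, then*
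$$\int\sum_{n\ge1/q(x,h)}\frac1nE\Delta_n(x)\,d\mu(x)\le CM_U.$$

Parts (a) and (b) cover the triangular and Epanechnikov kernels without a doubling condition on $\mu$.

## 3 Limit distribution of the local polynomial $t$-statistic

Let $\hat u_i$ be the residuals from the fit at $x$. The statistic with the Eicker–White standard error is
$$T_n(x)=\frac{\hat m(x)-m(x)}{(\sum w_i^2\hat u_i^2)^{1/2}}.$$
Set $T_n(x)=+\infty$ when it is undefined. Let $d_n(x,h)$ be the Kolmogorov distance between $N(0,1)$ and its conditional law given the regressors. The unconditional distance is at most $Ed_n(x,h)$.

**Assumption C (conditional mean).** *There are $\beta,\Lambda>0$ such that for each $x$ in the support of $\mu$ some polynomial $P_x$ of degree at most $p$ satisfies $|m(y)-P_x(y)|\le\Lambda\|y-x\|_\infty^\beta$ for all $y$ in the support.*

This holds for Hölder classes of order $\beta\le p+1$. The next theorem is of Eicker's type. It shows that $\pi_n$ is the quantity to control.

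**Theorem 3** *Let Assumptions A, B(a) and C hold, and let $x$ be in the support of $\mu$.*

*(a) If $\lambda>0$, the conditional mean square error of $\hat m(x)$ is at most $(EU^2+\Lambda^2Nh^{2\beta})/\lambda$.*

*(b) For each $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$, $D$, $\Lambda$ and the law of $U$, such that*
$$d_n(x,h)\le\varepsilon+\big(\pi_n(x,h)+Nh^{2\beta}\big)/\eta.$$

*(c) For the uniform kernel, $m=0$ and independent standard normal errors, for every $z>0$,*
$$P\big(|T_n(x)|>z\,\big|\,X_1,\dots,X_n\big)\ge2\Phi\big(-z\sqrt{1-\pi_n(x,h)^2}\big).$$

Suppose that $N\to\infty$ in probability at the point $X_0$. Theorems 2(a) and 3(a) then give conditional mean square error $O_p(h^{2\beta}+1/N)$ at $X_0$, with no exceptional sample sizes. Part (c) reflects the downward bias of the standard error at leverage points (Chesher and Jewitt, 1987).

For a bandwidth sequence $h_n$, let
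$$S=\{x:\ nq(x,h_n)\to\infty,\ \ nq(x,h_n)h_n^{2\beta}\to0\}.$$
These are the usual two bandwidth conditions, with $q(x,h)$ in place of $h^k$. If $h_n=bn^{-a}$ and $\mu$ has local dimension $d$ at $x$, then $x\in S$ whenever $1/(2\beta+d)<a<1/d$.

**Theorem 4** *Let Assumption A hold, let $\mu$ be any distribution on $R^k$, and fix the degree $p$ and $b>0$. For Lebesgue almost every $a>0$ there is a set $\mathcal N$ of sample sizes with*
$$\sum_{n\le M,\ n\notin\mathcal N}\frac1n=o\big((\log\log M)^2\big)$$
*such that, for $h_n=bn^{-a}$ and every regression model satisfying Assumptions B(a) and C,*
$$\int_SEd_n(x,h_n)\,d\mu(x)\to0\qquad\text{as }n\to\infty,\ n\in\mathcal N.\tag{3}$$

The set $\mathcal N$ is nonrandom and does not depend on $m$ or on the errors. For the univariate local linear estimator the restriction on the exponent can be removed.

**Theorem 5** *Let $k=p=1$, and let Assumption A hold with $\rho=1$. Suppose that $h_n$ is non-increasing and that $nh_n$ increases to infinity. For every $\mu$ there is a set $\mathcal N$ of logarithmic density one along which (3) holds for every regression model satisfying Assumptions B(a) and C.*

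## 4 The exceptional sets

Example 1 shows that the null set of exponents in Theorem 4 need not be empty, and that Theorem 5 fails for $k=2$. The next example shows that exceptional sample sizes can occur for every exponent, already when $k=p=1$.

**Example 2. A Cantor-type distribution.** *Let $\theta_j=2^{-(j+2)!}$ and $X=\sum_{j\ge1}\theta_j^2\xi_j$, with independent digits $\xi_j$. The digit $\xi_j$ equals $\theta_j^{-1/2}$ with probability $\theta_j$, and otherwise equals $\pm1$ with equal probabilities. Use the local linear estimator with the uniform kernel, $m=0$ and standard normal errors. Put $n_j=2^j/\theta_j$. For $\mu$-almost every $x$, every $a\in(0,1)$ and every $b>0$, the $t$-test with $h=bn^{-a}$ over-rejects by an amount bounded away from zero for $n\in[n_j,2n_j]$ and all large $j$.*

Logarithmic density therefore cannot be replaced by natural density.

Both failures occur on the continuous singular part of $\mu$. The other two parts of the Lebesgue decomposition need no exceptional sets when $h\to0$ and $nq(x,h)\to\infty$.

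* At almost every point of the absolutely continuous part, the rescaled design in the window tends to the uniform law. The moment matrix then has a nonsingular limit, and $\pi_n=O_p(1/N)$.
* At an atom, $\lambda$ is of order $n$. Comparison with $P=1$ in (1) shows that the observations away from the atom contribute $o_p(n)$ to $\lambda$, so $\pi_n\to0$ in probability.

## 5 Conclusions

The ordinary local polynomial estimator and its ordinary standard error admit a limit theory with no assumption on the distribution of the regressors. The price is a set of sample sizes of logarithmic density zero and, in general, a null set of bandwidth exponents. Neither can be avoided. Since $\pi_n$ is observable, one can check whether a given sample is exceptional.

The results concern random sampling and the level of the conditional mean, averaged over evaluation points drawn from $\mu$. They do not cover derivatives or a prescribed boundary point. The power 3 in Theorem 2(b) is not claimed to be optimal.

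## 6 Appendix A

The first three lemmas treat both cases together. Write $K_i=K(x,X_i)$, and let $Q\subset Q^*$ be measurable sets with $\mu(Q)>0$ such that
$$K(x,y)\ge\kappa\quad(x,y\in Q),\qquad K(x,y)=0\quad(x\in Q,\ y\notin Q^*).$$
In these lemmas all quantities are evaluated at $x=X_0$. Let $E_Q$ denote expectation given $X_0\in Q$, and put
$$q^*=\mu(Q^*),\qquad D_Q=\frac{Dq^*}{\kappa\mu(Q)}\ge1.$$
For $z\ge2$ define $L_n(z)=\sum_is_i\min(1,zs_i)\le1$, with $L_n(z)=1$ if $\lambda_n=0$.

**Lemma 1.** *For $n\ge0$,*
$$E_Q\frac1{1+\lambda_n}\le\frac{D_Q}{(n+1)q^*},\qquad E_Q\frac{1+N}{1+\lambda_n}\le D_Q.$$

*Proof.* Consider the unweighted least squares projection onto $V$ based on those of $X_0,\dots,X_n$ that lie in $Q$. Let $H_j$ be its diagonal entry for $X_j$, with $H_j=0$ if $X_j\notin Q$. Then $\sum_jH_j\le D$. If $X_0\in Q$,
$$\frac1{H_0}=\min_{P(X_0)=1}\ \sum_{0\le i\le n,\ X_i\in Q}P(X_i)^2\le\frac{1+\lambda_n}{\kappa}.$$
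Also $1+N\le N^*$, where $N^*$ counts the points $X_0,\dots,X_n$ in $Q^*$. Exchangeability gives $EH_0\le D/(n+1)$ and $E(N^*H_0)\le D\,EN^*/(n+1)=Dq^*$. Divide by $\kappa\mu(Q)$. ■

**Lemma 2.** *Let $a_i\ge0$ have sum $\lambda$. Let $\xi_i$ be independent Bernoulli variables with mean $\varepsilon\in(0,1/2]$, and put*
$$g=\log(1+\varepsilon\lambda)-E\log\Big(1+\sum\xi_ia_i\Big).$$
*Then $g\ge0$. If $\varepsilon\lambda\ge1$ and $s_i=a_i/\lambda$, then $g\ge c_0\sum s_i\min(1,s_i/\varepsilon)$, where $c_0>0$ is absolute.*

*Proof.* Jensen's inequality gives $g\ge0$. Let $\varepsilon\lambda\ge1$ and put $W=\sum\xi_is_i/\varepsilon$, so that $EW=1$. Frullani's integral gives
$$g=\int_0^\infty e^{-v/(\varepsilon\lambda)}\big(Ee^{-vW}-e^{-v}\big)\frac{dv}v,$$
and the integrand is non-negative. By independence,
$$Ee^{-vW}=e^{-v}\exp\sum_i\gamma(vs_i/\varepsilon),\qquad\gamma(y)=\varepsilon y+\log(1-\varepsilon+\varepsilon e^{-y}).$$
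We have $\gamma(0)=0$ and
$$\gamma'(y)=\frac{\varepsilon(1-\varepsilon)(1-e^{-y})}{1-\varepsilon+\varepsilon e^{-y}}\ge\frac\varepsilon2(1-e^{-y}).$$
Hence $\gamma(y)\ge\varepsilon\min(y,y^2)/(2e)$. Keeping only $v\in[1,2]$ in the integral gives the claim with $c_0=(\log2)/(2e^5)$. ■

**Lemma 3.** *For $z\ge2$ and an absolute constant $C$,*
$$\sum_{n\ge1/q^*}\frac1nE_QL_n(z)\le C(1+\log D_Q)\log z.$$

*Proof.* Put $\varepsilon=1/z$ and
$$\varphi_n=E_Q\log(1+\lambda_n),\qquad\chi_n=\log(1+nq^*)-\varphi_n.$$

*Step 1: $\chi_n$ is bounded.* Since $E_Q\lambda_n\le E_QN\le nq^*$, Jensen's inequality gives $\chi_n\ge0$. Jensen's inequality and Lemma 1 give $\varphi_n\ge\log((n+1)q^*/D_Q)$, and also $\varphi_n\ge0$. Treating $nq^*\le1$ and $nq^*>1$ separately, we obtain
$$\chi_0=0,\qquad0\le\chi_n\le\log(2D_Q).\tag{4}$$

*Step 2: thinning.* Keep observation $i$ when $\xi_i=1$, where the $\xi_i$ are as in Lemma 2 and independent of the data. Let $B_n=\xi_1+\dots+\xi_n$, and apply Lemma 2 with $a_i=K_iP_*(X_i)^2$. Call the resulting gap $g_n$.

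The function $P_*$ is admissible in (1) for the subsample, so the minimum for the subsample is at most $\sum\xi_ia_i$. Given the $\xi_i$, the subsample is a random sample of size $B_n$, independent of $X_0$. Therefore
$$E_Qg_n\le E_Q\log(1+\varepsilon\lambda_n)-E\varphi_{B_n}.$$
From $1+\varepsilon\lambda\le\varepsilon(1+\lambda)\{1+1/(\varepsilon(1+\lambda))\}$ and Lemma 1,
$$E_Q\log(1+\varepsilon\lambda_n)\le\log\varepsilon+\varphi_n+\frac{D_Q}{\varepsilon nq^*}\le\log(\varepsilon nq^*)-\chi_n+\frac{2D_Q}{\varepsilon nq^*}.$$
Since $1+B_nq^*\ge q^*(1+B_n)$ and $E(1+B_n)^{-1}\le1/(\varepsilon n)$, Jensen's inequality gives
$$E\varphi_{B_n}\ge\log(\varepsilon nq^*)-E\chi_{B_n}.$$
By Lemma 1 and Markov's inequality, the event $\varepsilon\lambda_n<1$ has conditional probability at most $2D_Q/(\varepsilon nq^*)$. Outside that event $c_0L_n(z)\le g_n$. Combining these bounds,
$$c_0E_QL_n(z)\le E\chi_{B_n}-\chi_n+\frac{4D_Q}{\varepsilon nq^*}.\tag{5}$$

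*Step 3: summation.* Let $\tau_j$ be the time of the $j$-th success in $\xi_1,\xi_2,\dots$. For $j\ge1$,
$$\frac1nP(B_n=j)=\frac1j\binom{n-1}{j-1}\varepsilon^j(1-\varepsilon)^{n-j}=\frac1jP(\tau_j=n).\tag{6}$$
Take $n_0=\lceil D_Q/(\varepsilon q^*)\rceil$ and any $n_1>n_0$. By (6), (4) and $\tau_j\ge j$,
$$\begin{aligned}\sum_{n_0<n\le n_1}\frac{E\chi_{B_n}-\chi_n}n&=\sum_{j\ge1}\frac{\chi_j}j\big[P(n_0<\tau_j\le n_1)-I(n_0<j\le n_1)\big]\\&\le\log(2D_Q)\sum_{j\le n_0}\frac{P(\tau_j>n_0)}j.\end{aligned}$$
Summing (6) over $j\ge1$ and $n\le n_0$ shows that the last sum equals $\sum_{n\le n_0}(1-\varepsilon)^n/n$, which is at most $\log z$.

The last term of (5), divided by $n$ and summed over $n>n_0$, is at most 4. The sample sizes $1/q^*\le n\le n_0$ have harmonic size at most $1+\log(2D_Qz)$, and for them we use $L_n\le1$. Let $n_1\to\infty$. ■

**Proof of Theorem 1.**

(a) Here $w_i^2/\sum_jw_j^2\sigma^2(X_j)\le s_i$. Inequality B1 and Assumption B(a) give
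$$\Delta_n\le C\sum_is_i\,E_U\big[U^2\min(1,\sqrt{s_i}\,U)\big],$$
where $E_U$ integrates over $U$ only. For $y\ge0$ we have $\min(1,\sqrt y)\le2\sum_{l\ge0}2^{-l}\min(1,4^ly)$. Hence
$$\Delta_n\le C\sum_{l\ge0}2^{-l}E_U\big[U^2L_n\big(4^l(2+U^2)\big)\big].\tag{7}$$
This also holds when $\lambda=0$, because $EU^2\ge1$. Apply Lemma 3 with $Q=Q^*$ the whole space, $\kappa=1$ and $D_Q=D$, and sum over $l$.

(b) For symmetric signs, let $F$ be the conditional distribution function of the standardized sum. Then
$$\int\cos y\,dF(y)=\prod\cos\sqrt{s_i}\le\exp\Big(-\frac12-\frac1{12}\sum s_i^2\Big).$$
This integral differs from its normal value $e^{-1/2}$ by at most
$$\int|F-\Phi|\,dy\le\int\min(\Delta_n,y^{-2})\,dy=4\sqrt{\Delta_n}.$$
Thus $\Delta_n\ge c\max_is_i^4$.

With unit weights, a basis vector $Z(\cdot)$ of $V$ and an invertible matrix $G_n=\sum Z(X_i)Z(X_i)'$,
$$s_i=\frac{\big(Z(x)'G_n^{-1}Z(X_i)\big)^2}{Z(x)'G_n^{-1}Z(x)}.\tag{8}$$

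We may take $D=2^J$. Index the coordinates by $0$ and by the dyadic intervals $I\subset[0,1]$ of levels $j=0,\dots,J-1$. Let $\psi_I$ be the Haar functions, so that $\psi_I^2=2^j$ on $I$. For large $t$ put $\omega_j=t^{-2(J-j)}$. The regressor vector $Z$ has the following law.

* For each $I$ of level $j$, it equals $e_0+\omega_j^{-1/2}e_I$ with probability $\omega_j$.
* For each such $I$, it equals $e_0+(Dt/\omega_j)^{1/2}e_I$ with probability $\omega_j/t$.
* Otherwise it equals $(1,(\psi_I(v))_I)$, with $v$ uniform on $[0,1]$.

Let $t\to\infty$ with $1\le n\omega_j\le2$. With probability tending to one, $X_0$ is of the third kind. The matrix $G_n/n$ is, up to $o_p(1)$, diagonal. Its entries are $2+D$ at levels above $j$, and $1$ at coordinate $0$ and at levels below $j$. At an interval $I$ of level $j$ the entry is $1+R_I/(n\omega_j)$, where the count $R_I$ of points of the first kind is asymptotically Poisson with mean $n\omega_j$.

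Take the interval of level $j$ that corresponds to $X_0$. With probability at least $1/4$ for large $t$, it has $R_I=1$. For that observation, $n$ times the numerator of (8) is at least $(2/9)2^j-o_p(1)$. Also $n$ times the denominator is at most $2^{j+1}+1+o_p(1)$. So its share is at least $2/27-o_p(1)$.

Each of the $J$ disjoint ranges $[1/\omega_j,2/\omega_j]$ therefore contributes an absolute constant to the series. All of them lie beyond $n_*$ for large $t$. ■

**Proof of Theorem 2.**

Partition $R^k$ into half-open cubes $Q$ of side $\rho h$, discard those of measure zero, and put $Q^*=Q+[-h,h]^k$. Each point lies in at most $(2/\rho+2)^k$ of the sets $Q^*$. Hence $\sum_Q\mu(Q)D_Q\le\Gamma$, and Lemma 1 gives (a).

For $x\in Q$ we have $q(x,h)\le\mu(Q^*)$. By concavity, $\sum_Q\mu(Q)\log D_Q\le\log\Gamma$. Lemma 3 therefore gives
$$\int\sum_{n\ge1/q(x,h)}\frac1nEL_n(z)\,d\mu(x)\le C(1+\log\Gamma)\log z.\tag{9}$$

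In case (c), $\lambda\sum w_j^2=\sum K_js_j\ge\kappa$. Each share is then at most $s_i/\kappa$. So (7) holds with $C/\kappa$ in place of $C$ and the argument of $L_n$ divided by $\kappa$. Since $1/\kappa\le\Gamma$, (9) proves (c).

For (b), put $R=(1+N)/(1+\lambda)\ge1$ and $L=L_n(2)$. We claim that $\pi_n\le2R\sqrt L$.

* If $\lambda\ge1$, then (2) gives $\pi_n\le(N/\lambda)\max s_i\le2R\sqrt L$.
* If $0<\lambda<1$, then $2R>N$ and $L\ge\sum s_i^2\ge1/N$, so $2R\sqrt L>1$.
* If $\lambda=0$, then $L=1$.

As $\pi_n\le1$, it follows that $\pi_n\le(2R)^{2/3}L^{1/3}$. By Hölder's inequality and (a),
$$\bar\pi_n(h)^3\le4\Gamma^2\int_{\{nq(x,h)\ge1\}}EL_n(2)\,d\mu(x).$$
Now apply (9). ■

**Proof of Theorem 3.**

Condition on the regressors and put $r_i=m(X_i)-P_x(X_i)$. Since $P_x(x)=m(x)$ and the weights reproduce polynomials,
$$\hat m(x)-m(x)=\sum w_iu_i+\sum w_ir_i,\qquad\Big(\sum w_ir_i\Big)^2\le\Lambda^2Nh^{2\beta}\sum w_i^2.\tag{10}$$
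With (2) this proves (a).

For (b) it suffices to show that $T_n$ tends in law to $N(0,1)$ along any sequence of fixed designs and models for which $\pi_n+Nh^{2\beta}\to0$. Put $v=\sum w_i^2\sigma^2(X_i)\ge\sum w_i^2$. We have $\max w_i^2/v\le\pi_n$, and the $u_i^2$ are uniformly integrable. Lindeberg's theorem gives the normal limit of $\sum w_iu_i/\sqrt v$, and truncation gives $\sum w_i^2u_i^2/v\to1$ in probability. The bias is $o(\sqrt v)$ by (10).

It remains to replace $u_i$ by $\hat u_i$. On the observations with $K_i>0$, let $H$ be the orthogonal projection onto $V$ for the norm $\|y\|_K^2=\sum K_iy_i^2$. Then $\hat u-u=(I-H)r-Hu$. The two terms are orthogonal, and $H$ has rank at most $D$, so
$$E\|\hat u-u\|_K^2\le\Lambda^2Nh^{2\beta}+D\,EU^2.$$
Since $w_i^2=K_is_i/\lambda$,
$$\frac1vE\sum w_i^2(\hat u_i-u_i)^2\le\pi_n\big(\Lambda^2Nh^{2\beta}+D\,EU^2\big)\to0.$$
This proves (b).

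In (c) we may assume $\lambda>0$. The variable $\sqrt\lambda\,\hat m(x)$ is standard normal and independent of the residuals. The squared standard error multiplied by $\lambda$ is $W=\sum s_i\hat u_i^2$. We have $H_{ii}=\max_PP(X_i)^2/\|P\|_K^2\ge s_i$, so
$$EW=\sum s_i(1-H_{ii})\le1-\pi_n^2.$$
The function $y\mapsto2\Phi(-z\sqrt y)$ is convex and decreasing, and Jensen's inequality completes the proof. ■

**Proof of Theorem 4.**

Fix $a_1>0$. Substitute $u=a\log n$ and apply Theorem 2(b) for each $u$:
$$\begin{aligned}\int_0^{a_1}\sum_{n\ge16}\frac{\bar\pi_n(bn^{-a})^3}{n(\log\log n)^2}\,da&=\int_0^\infty\sum_{n\ge16,\ \log n\ge u/a_1}\frac{\bar\pi_n(be^{-u})^3}{n\log n\,(\log\log n)^2}\,du\\&\le C\int_0^\infty\frac{du}{y(u)\log^2y(u)}<\infty,\end{aligned}$$
where $y(u)=\max(\log16,u/a_1)$. The series on the left therefore converges for almost every $a>0$.

For such $a$, choose $\delta_n\downarrow0$ so slowly that the series still converges after its $n$-th term is divided by $\delta_n^3$. Put $\mathcal N=\{n:\bar\pi_n(h_n)\le\delta_n\}$. Then $\sum_{n\notin\mathcal N,\ n\ge16}1/(n(\log\log n)^2)<\infty$, and Kronecker's lemma gives the stated bound on the complement of $\mathcal N$.

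By Theorem 3(b) and $EN\le nq(x,h_n)$,
$$Ed_n\le\varepsilon+\eta^{-1}E\pi_n+\min\big(1,\eta^{-1}nq(x,h_n)h_n^{2\beta}\big).$$
Integrate over $S$. The part of $S$ where $nq(x,h_n)<1$ has measure tending to zero, and the last term tends to zero by dominated convergence. This gives (3). ■

**Proof of Theorem 5.**

It suffices to show that the logarithmic averages of $\int E\pi_n(x,h_n)\,d\mu$ tend to zero. The integral then tends to zero along a set of logarithmic density one, and (3) follows as above.

Put $q_n=q(x,h_n)$ and $\nu_n=nq_n$. By B3, $\nu_n\to\infty$ for almost every $x$. Fix $\delta\in(0,1)$ and define
$$\mathcal E_n=\{\nu_n/2\le N\le2\nu_n,\ \ \lambda\ge\delta N,\ \ \max s_i\ge\delta\}.$$
The first condition fails with probability tending to zero. By Theorem 2(a), the second fails with $\mu$-averaged probability at most $2\Gamma\delta+o(1)$. If only the third fails, then $\pi_n\le\delta/\kappa$. By Fatou's lemma it is therefore enough to prove, for each $x$ with $\nu_n\to\infty$, that
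$$F=\{n:P(\mathcal E_n)\ge\delta\}$$
has logarithmic density zero. Below, $n$ is large, the constants $c,C$ depend only on $\delta$ and $\kappa$, and $Z_i=X_i-x$. Sums and maxima over $i$ run over the window.

*Step 1: a scale attached to each $n\in F$.* Write $P_*(y)=1+\gamma(y-x)$ and $S_j=\sum K_iZ_i^j$. On $\mathcal E_n$ some $K_iP_*(X_i)^2$ is at least $\delta^2N$, so $S_2>0$ and $\gamma=-S_1/S_2\ne0$. Put $r=1/|\gamma|$. Then $S_2/r^2=S_1^2/S_2\le N$ and $|S_1|=S_2/r$. Consequently
$$\max|Z_i|\ge cr\sqrt N,\qquad\sum Z_i^2\le CNr^2,\qquad\sum|Z_i|\ge cNr.$$
The last two bounds force at least $cN$ of the $|Z_i|$ to lie in $[cr,Cr]$. So some dyadic shell $A_\varrho=\{y:\varrho<|y-x|\le2\varrho\}$, with $\varrho$ comparable to $r$, contains $c\nu_n$ observations. By the first bound this shell lies inside the window.

Consider the shells inside the window that have measure below $c_1q_n$. The expected number of pairs of observations that share such a shell is at most $c_1\nu_n^2$. For small $c_1$, the probability that one of these shells contains $c\nu_n$ observations is thus below $\delta/2$. There are at most $1/c_1$ other shells inside the window. Hence each $n\in F$ has a nonrandom dyadic $\varrho_n$ such that

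(i) $\mu(A_{\varrho_n})\ge cq_n$ and $\varrho_n\le Ch_n/\sqrt{\nu_n}$;

(ii) $P(\sum Z_i^2\le C\nu_n\varrho_n^2)\ge c$;

(iii) $nP(|Z_1|\in I_n)\ge c$, where $I_n=[c\varrho_n\sqrt{\nu_n},\,C\varrho_n\sqrt{\nu_n}]\cap[0,h_n]$.

*Step 2: each scale serves a set of bounded harmonic size.* Fix $\varrho$ and put $\alpha=\mu(A_\varrho)$. If $\varrho_n=\varrho$, then $\nu_n$ is comparable to $n\alpha$ by (i). Let $n_1<\dots<n_M$ be such sample sizes, with successive ratios above a large constant $C_1$. The intervals $I_{n_j}$ are then disjoint and increasing, so all of them lie in $[0,h_{n_M}]$.

Put $W_i=Z_i^2\,I(|Z_i|\in\bigcup_jI_{n_j})$. By (iii), $EW_1\ge cM\alpha\varrho^2$. Also $W_i\le Cn_M\alpha\varrho^2$. For large $M$, Chebyshev's inequality applied to $W_1+\dots+W_{n_M}$ shows that the probability in (ii) at $n_M$ is at most $C/M$. Thus $M\le C$, and $\{n\in F:\varrho_n=\varrho\}$ has harmonic size at most $C$.

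*Step 3: few scales serve a long range.* Fix $\ell>1$. Let $n_0\in F$ be large and let $n\in F\cap[n_0,\ell n_0]$. By the assumptions on the bandwidth and (i),
$$h_{n_0}\ge h_n\ge h_{n_0}/\ell\ge2\varrho_{n_0}.$$
Hence $q_n\ge cq_{n_0}$. So $A_{\varrho_n}$ lies in the window of $n_0$ and has measure at least $cq_{n_0}$, which leaves at most $C$ values for $\varrho_n$.

By Step 2, $F\cap[n_0,\ell n_0]$ has harmonic size at most $C$, whatever $\ell$ is. The upper logarithmic density of $F$ is therefore at most $C/\log\ell$. Let $\ell\to\infty$. ■

**Proof of the claims in Examples 1 and 2.**

By Theorem 3(c) it suffices to bound $E\pi_n$ away from zero. Suppose that, in a suitable basis $Z$, the window contains $N-1$ observations with $N^{-1}\sum ZZ'\to G$ positive definite, and one more with $Z/\sqrt N\to v$. Suppose also that $Z(x)\to z_0$. By (8), the share of the extra observation tends to
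$$\frac{(z_0'G^{-1}v)^2}{(1+v'G^{-1}v)^2\;z_0'(G+vv')^{-1}z_0}.\tag{11}$$
This is positive if $z_0'G^{-1}v\ne0$.

In Example 1, let $y_1,y_2$ be the tangential and inward normal coordinates at $x$, and take $Z=(1,y_1/h,y_2/h^2)'$. For the observations on the circle, $Z$ converges in law to $(1,\tau,\tau^2/2)'$, with $\tau$ uniform on a symmetric interval. So $G$ is positive definite, $(G^{-1})_{13}\ne0$, and $z_0=(1,0,0)'$. The number of these observations is of order $nh=b^3h^{-2}$.

The other half of the population gives the window probability asymptotic to a positive multiple of $h^3=b^3/n$. With probability bounded away from zero it supplies exactly one observation. For that observation $y_2/h$ has a continuous limit law. Hence $v=(0,0,v_3)'$ with $v_3\ne0$ almost surely, and (11) is positive.

In Example 2, the points that share the first $j-1$ digits of $x$ form a set of diameter $O(\theta_j^{3/2})$. This set is at distance at least $\theta_{j-1}^2$ from the rest of the support. For large $j$ and $n\in[n_j,2n_j]$ it is therefore exactly the part of the support in the window.

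Almost every $x$ has only finitely many large digits, so $2^jq(x,h)$ tends to a positive limit. Along any subsequence on which $n/n_j$ converges, $nq(x,h)\theta_j$ tends to some $\zeta>0$. The number of observations in the window with a large $j$-th digit is then asymptotically Poisson with mean $\zeta$. Take $Z(y)=(1,(y-x_j)/\theta_j^2)'$, where $x_j$ is the sum of the first $j-1$ terms of $x$. Then $G=I$, $z_0=(1,\pm1)'$ and $v=(0,\zeta^{-1/2})'$, so (11) is positive. ■

## 7 Appendix B

**B1. Normal approximation without third moments** (Feller, 1968; Chen and Shao, 2001). Let $\zeta_i$ be independent, with mean zero and $\sum E\zeta_i^2=1$. For an absolute constant $C$,
$$\sup_t\Big|P\Big(\sum\zeta_i\le t\Big)-\Phi(t)\Big|\le C\sum E\big[\zeta_i^2\min(1,|\zeta_i|)\big].$$

**B2. Heyde's theorem** (Heyde, 1967). Let $u_i$ be i.i.d., with mean zero and variance one. Then
$$\sum_n\frac1n\sup_t\Big|P\Big(\sum_{i\le n}u_i\le t\sqrt n\Big)-\Phi(t)\Big|<\infty$$
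if and only if $Eu_1^2\log(2+|u_1|)<\infty$.

**B3. Differentiation of measures** (Mattila, 1995, Chapter 2). For any Borel probability $\mu$ on $R^k$, $\liminf_{h\to0}q(x,h)/h^k>0$ for $\mu$-almost every $x$. At almost every point of the absolutely continuous part, the law of $(X-x)/h$ given $X\in x+[-h,h]^k$ tends in total variation to the uniform law on $[-1,1]^k$.
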